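# AN EXACT CRITERION FOR ACCEPTABLE SOLUTIONS OF OVERDETERMINED LINEAR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector is an acceptable least squares (LS) solution if it exactly solves a problem whose matrix and right-hand side each lie within their own tolerance of the given data. Chang, Paige and Titley-Peloquin determined the corresponding Frobenius-norm backward error to within a factor $\sqrt2$, and left its exact value open. We find this value in both the 2-norm and the Frobenius norm, for real overdetermined problems, nonzero approximate solutions and positive tolerances. Its square is the maximum of a smallest eigenvalue that depends concavely on two parameters (2-norm) or one (Frobenius norm). This gives a necessary and sufficient test for acceptability. For full column rank matrices and in exact arithmetic, we then find the best bounds on the backward error that can be deduced from LSQR's bidiagonalization and a lower bound on the smallest singular value. We also bound the number of extra steps needed to make them agree to a given accuracy.

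**Key words.** Linear least squares, backward error, stopping criteria, LSQR, eigenvalue optimization.

**AMS subject classifications.** 65F10, 65F20, 65F50, 65G50.

## 1. Introduction.

Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that an iterative method has produced an approximate solution $x$ of the LS problem

$$\min_w\|b-Aw\|. \tag{1.1}$$

We would like to stop once the error in $x$ can be explained by the uncertainties in $A$ and $b$. For compatible systems, the formula of Rigal and Gaches [15] decides this exactly. In this paper we obtain its LS counterpart, which Chang, Paige and Titley-Peloquin [1, §2] posed as an open question.

Section 2 defines the backward error $\xi$ and reviews earlier work. Section 3 contains the main result, Theorem 3.3, which replaces the two-sided estimate of [1, Theorem 6.3] by an equality. It covers both norms when $m>n$, and the Frobenius norm when $m=n$.

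Sections 4 and 5 assume $m>n$. In Section 4 we turn the formula into a test, and use it to correct [1, Theorem 5.2]. In Section 5 we apply it to LSQR [14] in exact arithmetic. Section 6 gives an example, and Section 7 discusses the scope of the results.

### 1.1. Notation.

We write $\|\cdot\|$ for the vector 2-norm. The subscript $2,F$ means that either matrix norm may be chosen, and we often omit it from statements that hold for both. Throughout, $x\ne0$, $x^\dagger\equiv x^T/\|x\|^2$ and $r\equiv b-Ax$. The orthogonal projector onto the range $\mathcal R(A)$ is $P_A$. A solution of (1.1) is $\hat x$, with residual $\hat r=(I-P_A)r$. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n$, and $S\preceq T$ means that $T-S$ is positive semidefinite. The main quantities are listed below.

| Quantity | Defined in | Meaning |
|---|---|---|
| $\xi$ | (2.1) | backward error that decides acceptability |
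| $\eta,\ \psi$ | (2.2) | known upper bounds on $\xi$ |
| $\mu(\theta)$ | (2.3) | backward error in a single weighted norm |
| $M(t)$ | (3.2) | matrix family that determines $\xi$ |
| $\phi(t,\kappa)$ | (4.1) | damped form of $\Vert P_Ar\Vert^2$ |
| $\underline\xi_\ell,\ \overline\xi_\ell$ | (5.2) | bounds on $\xi$ after $\ell$ steps of LSQR |

## 2. Acceptable solutions and known bounds.

Fix tolerances $\varepsilon,\delta>0$. In [1] these are $\varepsilon=\alpha\|A\|_{2,F}$ and $\delta=\beta\|b\|$. We treat them as given numbers, which stay the same when we compare different problems. Define

$$\xi_{2,F}(A,b,x)\equiv\min_{E,f}\left\{\max\left(\frac{\|E\|_{2,F}}{\varepsilon},\frac{\|f\|}{\delta}\right):\ (A+E)^T(r+f-Ex)=0\right\}. \tag{2.1}$$

The minimum exists because the feasible set is closed and nonempty. The vector $x$ is an *acceptable LS solution* precisely when $\xi\le1$.

Two upper bounds on $\xi$ are

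$$\eta\equiv\frac{\|r\|}{\varepsilon\|x\|+\delta},\qquad \psi\equiv\frac{\|P_Ar\|}{\varepsilon\|x\|+\delta}. \tag{2.2}$$

The first is the minimum in (2.1) under the stronger constraint $r+f-Ex=0$; see [15]. The second is [1, Theorem 5.1]. LSQR's original criteria use $\eta$ and a third upper bound, $\|A^Tr\|/(\varepsilon\|r\|)$.

Waldén, Karlson and Sun [17] minimized a different objective under the constraint in (2.1). With $\theta>0$ and $\omega^2\equiv\|r\|^2/(\|x\|^2+\theta^{-2})$, their result is

$$\mu(\theta)^2\equiv\min_{E,f}\big\{\|E\|_F^2+\theta^2\|f\|^2\big\}=\min\left\{\omega^2,\ \lambda_{\min}\left(AA^T+\frac{\|r\|^2I-rr^T}{\|x\|^2+\theta^{-2}}\right)\right\}. \tag{2.3}$$

The result closest to ours is [1, Theorem 6.3]:

$$\xi_F\le\mu(\varepsilon/\delta)/\varepsilon\le\sqrt2\,\xi_F. \tag{2.4}$$

The tests $\psi\le1$ and $\mu(\varepsilon/\delta)\le\varepsilon$ are called LStest1 and LStest2 in [1].

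Later work has concentrated on $\mu$ and $\psi$. Gratton, Jiránek and Titley-Peloquin [6] proved that the Karlson–Waldén estimate [13] is within a factor $\sqrt2$ of $\mu$. Jiránek and Titley-Peloquin [12] and Hallman and Gu [11] derived estimates and bounds from the bidiagonalization. Epperly, Meier and Nakatsukasa [4] gave a sketched estimate, and Hallman [10] recently gave a variational formula for $\mu$. Even an exact value of $\mu(\varepsilon/\delta)$ leaves the gap in (2.4), and we know of no earlier formula for $\xi$ in either norm.

## 3. An exact expression for $\xi_{2,F}$.

We attach a weight to each norm constraint and optimize over the weights, much as one optimizes scalings for the structured singular value [3]. Let

$$\mathcal T_2\equiv\{t=(\tau_0,\tau_1,\tau_2):\tau_i\ge0,\ \tau_0+\tau_1+\tau_2=1\},\qquad \mathcal T_F\equiv\{t\in\mathcal T_2:\tau_0=0\},$$

$$D_2(t)\equiv\varepsilon^{-2}(\tau_0I+\tau_1xx^\dagger),\qquad D_F(t)\equiv\varepsilon^{-2}\tau_1I,$$

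$$\gamma(t)\equiv\min_{0\le\zeta\le1}\left\{\frac{\tau_1\zeta^2}{\varepsilon^2\|x\|^2}+\frac{\tau_2(1-\zeta)^2}{\delta^2}\right\}=\left(\frac{\varepsilon^2\|x\|^2}{\tau_1}+\frac{\delta^2}{\tau_2}\right)^{-1}. \tag{3.1}$$

The last expression is read as $0$ if $\tau_1\tau_2=0$. Otherwise the unique minimizer is $\zeta(t)\equiv\gamma(t)\varepsilon^2\|x\|^2/\tau_1$. The function $\gamma$ is continuous, and it is concave because it is a minimum of linear functions. Finally let

$$M_{2,F}(t)\equiv AD_{2,F}(t)A^T+\gamma(t)\big(\|r\|^2I-rr^T\big). \tag{3.2}$$

We use the minimax theorem [16] in the following form. If a continuous function on a product of compact convex sets is convex in one variable and concave in the other, then the minimum over the first and the maximum over the second can be interchanged.

As in [17], we begin by fixing the direction of the perturbed residual. The 2-norm construction below is a special case of norm-preserving dilation [2].

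**Lemma 3.1.** *For a unit vector $u\in\mathbb R^m$, let $\xi_u$ be the minimum of the objective in (2.1) subject to*

$$(A+E)^Tu=0,\qquad (I-uu^T)(r+f-Ex)=0. \tag{3.3}$$

*Then in either norm, $\xi_u^2=\max_{t\in\mathcal T}u^TM(t)u$.*

*Proof.* Put $v\equiv A^Tu$ and $p\equiv(I-uu^T)r$. For $\zeta\in[0,1]$ define nonnegative numbers $\nu_{2,F}(\zeta)$ by

$$\nu_F(\zeta)^2\equiv\|v\|^2+\frac{\zeta^2\|p\|^2}{\|x\|^2},\qquad \nu_2(\zeta)^2\equiv\max\left\{\|v\|^2,\ \frac{(v^Tx)^2+\zeta^2\|p\|^2}{\|x\|^2}\right\}.$$

Suppose that (3.3) holds. Then $E^Tu=-v$ and $\|p\|\le\|(I-uu^T)Ex\|+\|f\|$. Hence some $\zeta\in[0,1]$ satisfies

$$\zeta\|p\|\le\|(I-uu^T)Ex\|,\qquad (1-\zeta)\|p\|\le\|f\|.$$

We also have $\|E\|_2\ge\|v\|$ and

$$\|E\|_F^2=\|v\|^2+\|(I-uu^T)E\|_F^2,\qquad \|Ex\|^2=(v^Tx)^2+\|(I-uu^T)Ex\|^2.$$

It follows that $\|E\|_{2,F}\ge\nu_{2,F}(\zeta)$.

Conversely, for any $\zeta\in[0,1]$ and any $z$ with $z^Tx=1$, the pair

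$$E=-uv^T+\zeta pz^T,\qquad f=-(1-\zeta)p \tag{3.4}$$

satisfies (3.3), and $E^TE=vv^T+\zeta^2\|p\|^2zz^T$. In the Frobenius norm, or if $\zeta p=0$, the choice $z=x/\|x\|^2$ gives $\|E\|_{2,F}=\nu_{2,F}(\zeta)$. In the remaining case let $S\equiv\nu_2(\zeta)^2I-vv^T\succeq0$. Then $x^TSx\ge\zeta^2\|p\|^2>0$, and we choose $z=Sx/(x^TSx)$. By the Cauchy–Schwarz inequality,

$$\zeta^2\|p\|^2zz^T\preceq\frac{Sxx^TS}{x^TSx}\preceq S,$$

so that $\|E\|_2\le\nu_2(\zeta)$.

Therefore

$$\xi_u^2=\min_{0\le\zeta\le1}\max\left\{\frac{\nu(\zeta)^2}{\varepsilon^2},\frac{(1-\zeta)^2\|p\|^2}{\delta^2}\right\}=\min_{0\le\zeta\le1}\ \max_{t\in\mathcal T}h(t,\zeta), \tag{3.5}$$

where

$$h(t,\zeta)\equiv v^TD(t)v+\left(\frac{\tau_1\zeta^2}{\varepsilon^2\|x\|^2}+\frac{\tau_2(1-\zeta)^2}{\delta^2}\right)\|p\|^2.$$

The second equality in (3.5) holds because $h$ is linear in $t$, and so is maximized at a vertex of $\mathcal T$. Since $h$ is convex in $\zeta$, we may interchange the minimum and maximum. By (3.1) and $\|p\|^2=\|r\|^2-(u^Tr)^2$, we have $\min_\zeta h(t,\zeta)=u^TM(t)u$. □

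It remains to minimize over the unit sphere, which is not convex. The next lemma shows that nothing is lost by replacing $uu^T$ with a member of $\mathcal X\equiv\{X\succeq0:\operatorname{tr}X=1\}$. Its proof starts from a rank-one extraction familiar in semidefinite relaxation.

**Lemma 3.2.** *Let $X\in\mathcal X$. If $m>n$, or if the norm is the Frobenius norm, then there is a unit vector $u$ such that $u^TM(t)u\le\operatorname{tr}(M(t)X)$ for all $t\in\mathcal T$.*

*Proof.* We have

$$\operatorname{tr}(M(t)X)=\operatorname{tr}\big(D(t)A^TXA\big)+\gamma(t)\big(\|r\|^2-r^TXr\big). \tag{3.6}$$

Let $m>n$. Put $u_0\equiv Xr/\sqrt{r^TXr}$, or $u_0\equiv0$ if $r^TXr=0$. Then $u_0u_0^T\preceq X$, so $\|u_0\|\le1$, and $u_0^Tr=\sqrt{r^TXr}$. Choose $w\ne0$ with $A^Tw=0$ and $w^Tr\ge0$, and then $c\ge0$ such that $u\equiv u_0+cw$ has unit length. This gives

$$A^Tuu^TA\preceq A^TXA,\qquad (u^Tr)^2\ge r^TXr.$$

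The claim follows from (3.6), since $D(t)\succeq0$ and $\gamma(t)\ge0$.

For the Frobenius norm and any $m$, we use Yuan's lemma [18]: if $S_1,S_2$ are symmetric and $\max_i u^TS_iu\ge0$ for all $u$, then some convex combination of $S_1$ and $S_2$ is positive semidefinite. Let

$$S_1\equiv AA^T-\operatorname{tr}(A^TXA)I,\qquad S_2\equiv(r^TXr)I-rr^T.$$

By (3.6) it suffices to find a unit $u$ with $u^TS_iu\le0$ for $i=1,2$. If there were none, compactness would give $\max_iu^TS_iu\ge c>0$ on the unit sphere. Yuan's lemma applied to $S_i-cI$ would then give a convex combination $S\succeq cI$ of $S_1$ and $S_2$. This contradicts $\operatorname{tr}(S_1X)=\operatorname{tr}(S_2X)=0$. □

**Theorem 3.3.** *Given $A\in\mathbb R^{m\times n}$ of any rank, $b\in\mathbb R^m$, $0\ne x\in\mathbb R^n$ and $\varepsilon,\delta>0$, define $\xi$ by (2.1) and $M(t)$ by (3.2). If $m>n$, then*

$$\xi_{2,F}^2=\max_{t\in\mathcal T_{2,F}}\lambda_{\min}\big(M_{2,F}(t)\big). \tag{3.7}$$

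*If $m=n$, then $\xi_F^2=\min\{\eta^2,\ \max_{t\in\mathcal T_F}\lambda_{\min}(M_F(t))\}$. In each case $\lambda_{\min}(M(t))$ is concave in $t$.*

*Proof.* The function (3.6) is linear in $X$. It is concave in $t$ because $r^TXr\le\|r\|^2$ on $\mathcal X$. Hence $\lambda_{\min}(M(t))=\min_{X\in\mathcal X}\operatorname{tr}(M(t)X)$ is concave. Call its maximum $\Lambda$.

By the minimax theorem, some $X\in\mathcal X$ has $\max_t\operatorname{tr}(M(t)X)=\Lambda$. Lemmas 3.1 and 3.2 then give a unit $u$ with $\xi_u^2\le\Lambda$. Lemma 3.1 also gives $\xi_u^2\ge\Lambda$ for every unit $u$. Thus $\min_u\xi_u^2=\Lambda$.

Every pair satisfying (3.3) is feasible in (2.1). Conversely, let $(E,f)$ be feasible in (2.1). If $r+f-Ex\ne0$, then (3.3) holds with $u$ equal to this vector normalized. Over the remaining pairs the minimum is $\eta$. Therefore $\xi^2=\min\{\eta^2,\Lambda\}$.

When $m>n$, a pair with $r+f-Ex=0$ also satisfies (3.3), with $u$ any unit null vector of $(A+E)^T$. In that case $\xi^2=\Lambda$. □

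For the Frobenius norm the theorem can be written in terms of $\mu$.

**Corollary 3.4.** *If $m>n$, then*

$$\xi_F=\max_{\theta>0}\frac{\mu(\theta)}{\sqrt{\varepsilon^2+\theta^2\delta^2}}. \tag{3.8}$$

*At a maximizing $\theta$, every optimal pair for $\xi_F$ is also optimal in (2.3).*

*Proof.* Put $\tau_1=\varepsilon^2/(\varepsilon^2+\theta^2\delta^2)$ and $\tau_2=1-\tau_1$. Then $(\varepsilon^2+\theta^2\delta^2)M_F(t)$ is the matrix in (2.3). A null vector of $A^T$ shows that its smallest eigenvalue is at most $\omega^2$, so this eigenvalue is $\mu(\theta)^2$. Since $\lambda_{\min}(M_F(t))$ is nonnegative and vanishes at both ends of $\mathcal T_F$, it has an interior maximizer, and (3.8) follows. At the corresponding $\theta$, an optimal pair for $\xi_F$ satisfies

$$\|E\|_F^2+\theta^2\|f\|^2\le\xi_F^2(\varepsilon^2+\theta^2\delta^2)=\mu(\theta)^2.\qquad\square$$

The second assertion is the LS analogue of [1, Lemma 6.2] sought in that paper. The proof also explains (2.4). The weight $\theta=\varepsilon/\delta$ corresponds to the midpoint of $\mathcal T_F$, and the maximum of a nonnegative concave function lies between its midpoint value and twice that value.

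For incompatible systems, the optimal perturbations can be read off from (3.7).

**Corollary 3.5.** *Let $m>n$, $\hat r\ne0$ and $\xi>0$, and let $t$ be a maximizer in (3.7). Then $\lambda_{\min}(M(t))$ is simple. With $u$ its unit eigenvector, $\zeta=\zeta(t)$ and $z$ as in Lemma 3.1, the pair (3.4) is optimal in (2.1).*

*Proof.* Since $AD(t)A^T$ is singular and $\xi>0$, we have $\gamma\equiv\gamma(t)>0$. The Rayleigh quotient of $M(t)$ is at least $\gamma\|r\|^2$ on the hyperplane orthogonal to $r$, and equals $\gamma(\|r\|^2-\|\hat r\|^2)$ at $\hat r$. Hence the smallest eigenvalue is simple.

Let $u$ minimize $\xi_u$, and let $\zeta$ be a minimizer in (3.5). Then

$$\xi^2=\lambda_{\min}(M(t))\le u^TM(t)u\le h(t,\zeta)\le\xi_u^2=\xi^2.$$

Equality throughout shows that $u$ is the stated eigenvector and that $\zeta=\zeta(t)$. The sign of $u$ does not affect (3.4). □

## 4. A necessary and sufficient test for $\xi_{2,F}\le1$.

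From now on $m>n$. Let $\mathcal T^\circ$ be the relative interior of $\mathcal T$. On this set $\gamma(t)>0$ and $D(t)^{-1}\succeq\varepsilon^2I$. For $t\in\mathcal T^\circ$ and $\kappa>0$ define

$$\begin{aligned}\phi(t,\kappa)&\equiv r^TA\big(A^TA+\kappa D(t)^{-1}\big)^{-1}A^Tr\\&=\max_w\big\{2r^TAw-\|Aw\|^2-\kappa w^TD(t)^{-1}w\big\}.\end{aligned} \tag{4.1}$$

The passage from (3.7) to $\phi$ parallels the secular equation for $\mu$ in [6]; see also [10, Corollary 1].

**Theorem 4.1.** *Let $m>n$, $x\ne0$ and $s>0$. In either norm, $\xi\le s$ if and only if*

$$\gamma(t)\,\phi(t,\kappa)\le s^2\quad\text{for every }t\in\mathcal T^\circ\text{ with }\kappa\equiv\gamma(t)\|r\|^2-s^2>0. \tag{4.2}$$

*These $t$ form a convex set, on which $(\gamma\phi-s^2)/(\|r\|^2-\phi)$ is concave and has a positive denominator.*

*Proof.* By Theorem 3.3 and continuity, $\xi>s$ exactly when $M(t)-s^2I$ is positive definite for some $t\in\mathcal T^\circ$. Write

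$$M(t)-s^2I=K-\gamma rr^T,\qquad K\equiv ADA^T+\kappa I.$$

If $\kappa\le0$, a null vector of $A^T$ shows that this matrix is not positive definite. If $\kappa>0$, then $r\ne0$, and the matrix is positive definite exactly when $\gamma r^TK^{-1}r<1$. The Woodbury identity gives

$$r^TK^{-1}r=(\|r\|^2-\phi)/\kappa>0.$$

The condition is thus $\gamma(\|r\|^2-\phi)<\kappa$, that is, $\gamma\phi>s^2$. This proves the equivalence.

The set in (4.2) is convex because $\gamma$ is concave. On this set,

$$\frac{\gamma\phi-s^2}{\|r\|^2-\phi}=\frac1{r^TK^{-1}r}-\gamma=\min_{r^Tw=1}w^T\big(M(t)-s^2I\big)w,$$

which is a minimum of concave functions of $t$. □

Continuing the numbering of [1], we conclude that $x$ is acceptable if and only if it passes

$$\boxed{\text{LStest3:}\qquad \gamma(t)\,\phi\big(t,\gamma(t)\|r\|^2-1\big)\le1\ \text{ for all }t\in\mathcal T^\circ\text{ with }\gamma(t)\|r\|^2>1.}$$

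This amounts to finding the sign of the supremum of a concave function of one or two variables. To compare it with (2.2) we use

$$\min_{0<\tau<1}\left\{\frac{a^2}{\tau}+\frac{c^2}{1-\tau}\right\}=(a+c)^2\qquad(a,c>0), \tag{4.3}$$

which gives $\max_t\gamma(t)=(\varepsilon\|x\|+\delta)^{-2}$. Thus $\eta\le1$ is the case in which there is no $t$ to check, and LStest1 results from replacing $\phi$ by its upper bound $\|P_Ar\|^2$. Retaining some of the damping in $\phi$ sharpens the bound $\xi\le\psi$.

**Corollary 4.2.** *If $m>n$ and $A$ has full column rank, then*

$$\frac{\|P_Ar\|}{\varepsilon\sqrt{\|x\|^2+\|r\|^2/\sigma_n^2}+\delta}\ \le\ \xi_F\ \le\ \frac{\|P_Ar\|}{\varepsilon\sqrt{\|x\|^2+\|\hat r\|^2/\sigma_1^2}+\delta}. \tag{4.4}$$

*The upper bound also holds for $\xi_2$.*

*Proof.* All terms vanish if $P_Ar=0$, so assume otherwise. Then $\xi_F>0$. The singular value decomposition of $A$ gives

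$$\phi=\frac{\|P_Ar\|^2}{1+\kappa\varepsilon^2/(\tau_1\bar\sigma^2)}$$

for some $\bar\sigma\in[\sigma_n,\sigma_1]$ depending on $t$ and $\kappa$. The inequality in (4.2) is therefore

$$\frac{\|P_Ar\|^2}{s^2}\le\frac{\varepsilon^2}{\tau_1}\left(\|x\|^2+\frac{\|r\|^2-s^2/\gamma}{\bar\sigma^2}\right)+\frac{\delta^2}{\tau_2}. \tag{4.5}$$

Let $s$ be the upper bound in (4.4), and consider any $t$ with $\kappa>0$. If $s^2/\gamma\ge\|P_Ar\|^2$, then (4.5) holds because its right side is at least $1/\gamma$. Otherwise $\|r\|^2-s^2/\gamma\ge\|\hat r\|^2$, and (4.5) follows from (4.3). Thus $\xi_F\le s$. For equal tolerances we also have $\xi_2\le\xi_F$.

Now let $s=\xi_F$, and let $L$ be the denominator of the lower bound. By (4.3) we can choose $t$ with

$$\frac{\varepsilon^2}{\tau_1}\left(\|x\|^2+\frac{\|r\|^2}{\sigma_n^2}\right)+\frac{\delta^2}{\tau_2}=L^2.$$

If $\kappa>0$, then (4.5) gives $\|P_Ar\|\le sL$. If $\kappa\le0$, then $s^2\ge\gamma\|r\|^2\ge\|P_Ar\|^2/L^2$. □

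**Remark 4.1.** Theorem 5.2 of [1] asserts that $\xi/\psi\to1$ as $x\to\hat x$. This fails for every incompatible full column rank problem, since (4.4) gives, in either norm,

$$\limsup_{x\to\hat x}\frac{\xi}{\psi}\le\frac{\varepsilon\|\hat x\|+\delta}{\varepsilon\sqrt{\|\hat x\|^2+\|\hat r\|^2/\sigma_1^2}+\delta}<1\qquad(\hat r\ne0).$$

The argument in [1] needs $P_{A+E}r-P_Ar$ to be small relative to $P_Ar$, whereas the two can be of the same order. That the analogous projection bound can greatly overestimate $\mu$ is already known; see [7].

## 5. An optimal stopping criterion for LSQR.

In this section $m>n$, $A$ has full column rank, arithmetic is exact, and a number $\sigma$ with $0\le\sigma\le\sigma_n$ is known. After $\ell\ge1$ steps, the bidiagonalization in LSQR [14] has produced $U\in\mathbb R^{m\times(\ell+1)}$ and $V=[V_\ell,v_{\ell+1}]\in\mathbb R^{n\times(\ell+1)}$ with orthonormal columns, such that

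$$b=\beta_1Ue_1,\qquad AV_\ell=UB_{\ell+1,\ell},\qquad A^TU=VB_{\ell+1}^T. \tag{5.1}$$

Here $B_{\ell+1}$ is lower bidiagonal, with diagonal $\alpha_1,\dots,\alpha_{\ell+1}$ and subdiagonal $\beta_2,\dots,\beta_{\ell+1}$. Its first $\ell$ columns form $B_{\ell+1,\ell}$. We assume that all the $\alpha_j$ and $\beta_j$ are positive, since otherwise LSQR has already found $\hat x$. In particular $\ell<n$. Let $x=V_\ell y\ne0$, for instance the current LSQR iterate or an earlier one.

### 5.1. The best possible bounds.

For $\rho\ge0$ put

$$B(\rho)\equiv\begin{bmatrix}B_{\ell+1}\\ \rho e_{\ell+1}^T\end{bmatrix},\qquad \tilde y\equiv\begin{bmatrix}y\\0\end{bmatrix}.$$

Let $\rho_\ell$ be the least $\rho\ge0$ with $\sigma_{\min}(B(\rho))\ge\sigma$. Its existence is shown below. Define

$$\underline\xi_\ell\equiv\xi(B_{\ell+1,\ell},\beta_1e_1,y),\qquad \overline\xi_\ell\equiv\xi(B(\rho_\ell),\beta_1e_1,\tilde y). \tag{5.2}$$

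These two matrices are those of Gauss and Gauss–Radau quadrature [5]. Related constructions bound the Karlson–Waldén estimate in [11] and give sharp forward error bounds in [9]. Theorem 4.1 lets us apply them to $\xi$ itself.

**Theorem 5.1.** *Under the assumptions of this section, let $\mathcal A_\ell$ be the set of full column rank $m\times n$ matrices $\tilde A$ with $\sigma_{\min}(\tilde A)\ge\sigma$ that satisfy (5.1) with the given $U$, $V$ and $B_{\ell+1}$. Then in either norm,*

$$\underline\xi_\ell=\inf_{\tilde A\in\mathcal A_\ell}\xi(\tilde A,b,x)\ \le\ \xi(A,b,x)\ \le\ \max_{\tilde A\in\mathcal A_\ell}\xi(\tilde A,b,x)=\overline\xi_\ell.$$

*Proof.* All the problems involved have the same values of $\|x\|$ and $\|r\|$, and hence the same function $\gamma$. By Theorem 4.1, a pointwise inequality between their functions $\phi$ implies the same inequality between their backward errors. Write $\underline\phi$ and $\overline\phi$ for the functions of the two problems in (5.2).

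Let $g\equiv B_{\ell+1}^T(\beta_1e_1-B_{\ell+1,\ell}y)$, so that $A^Tr=Vg$. Let $\tilde D$ be the matrix $D(t)$ formed with $\tilde y$ in place of $x$. The matrix $D^{-1}$ is a linear combination of $I$ and $xx^\dagger$, and $x=V\tilde y$. Hence for $w=Vz+w_\perp$ with $V^Tw_\perp=0$,

$$r^TAw=g^Tz,\qquad w^TD^{-1}w\ge z^T\tilde D^{-1}z, \tag{5.3}$$

with equality if $w_\perp=0$. Restricting (4.1) to $w\in\mathcal R(V_\ell)$ gives exactly $\underline\phi$. Thus $\underline\phi\le\phi$.

For the upper bound put $C\equiv(I-UU^T)A$ and $\rho_*\equiv\min_{w_\perp}\|C(v_{\ell+1}+w_\perp)\|$. By (5.1), $CV_\ell=0$ and $U^TA=B_{\ell+1}V^T$. Therefore

$$\min_{w_\perp}\|A(Vz+w_\perp)\|^2=\|B_{\ell+1}z\|^2+\rho_*^2(e_{\ell+1}^Tz)^2=\|B(\rho_*)z\|^2. \tag{5.4}$$

The left side lies between $\sigma^2\|z\|^2$ and $\sigma_1^2\|z\|^2$. It follows that $\rho_\ell$ exists, that $\rho_\ell\le\rho_*$, and that

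$$\sigma^2I\preceq B(\rho_\ell)^TB(\rho_\ell)\preceq\sigma_1^2I. \tag{5.5}$$

Substituting (5.3) and (5.4) in (4.1) gives

$$\phi\le\max_z\big\{2g^Tz-\|B(\rho_\ell)z\|^2-\kappa z^T\tilde D^{-1}z\big\}=\overline\phi.$$

Hence $\underline\xi_\ell\le\xi\le\overline\xi_\ell$. The same argument applies to every member of $\mathcal A_\ell$.

To prove sharpness, complete $U$ and $V$ to orthogonal matrices $\hat U$ and $\hat V$. For $\rho\ge\rho_\ell$ let

$$A(\rho)\equiv\hat U\begin{bmatrix}B(\rho)&0\\0&\sigma_nI_{n-\ell-1}\\0&0\end{bmatrix}\hat V^T.$$

The first two block rows contain $n+1\le m$ rows, and $A(\rho)\in\mathcal A_\ell$. The problems $(A(\rho),b,x)$ and $(B(\rho),\beta_1e_1,\tilde y)$ have the same $\phi$, and hence the same backward error. In particular $A(\rho_\ell)$ attains $\overline\xi_\ell$.

Finally, choose a unit $u\in\mathbb R^{\ell+1}$ with $\xi_u=\underline\xi_\ell$ for the first problem in (5.2). For $\rho>0$ let

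$$u_\rho\equiv\begin{bmatrix}u\\-\alpha_{\ell+1}e_{\ell+1}^Tu/\rho\end{bmatrix},\qquad\text{so that}\qquad B(\rho)^Tu_\rho=\begin{bmatrix}B_{\ell+1,\ell}^Tu\\0\end{bmatrix}.$$

As $\rho\to\infty$, the last entry of $u_\rho$ tends to zero. The value that Lemma 3.1 assigns to $u_\rho/\|u_\rho\|$ for the problem with matrix $B(\rho)$ therefore tends to $\underline\xi_\ell$. This value is an upper bound on $\xi(A(\rho),b,x)$, so the infimum is $\underline\xi_\ell$. □

We are led to the criterion

$$\boxed{\text{LStest4:}\qquad \overline\xi_\ell\le1.}$$

It accepts only acceptable vectors. Consider any other deterministic rule with this guarantee that sees only $U$, $V$, $B_{\ell+1}$, $b$, $x$, $\sigma$, $\varepsilon$ and $\delta$. Such a rule cannot distinguish $A$ from $A(\rho_\ell)$. Hence whenever it accepts $x$, so does LStest4.

LStest4 needs no further products with $A$ and no stored columns of $U$ or $V$. The number $\rho_\ell^2$ is the larger of $0$ and minus the last pivot in the $LDL^T$ factorization of $B_{\ell+1}^TB_{\ell+1}-\sigma^2I$. (The earlier pivots are positive, by (5.5) and strict interlacing.) Each value of the concave function in Theorem 4.1 then requires one tridiagonal solve, with a rank-one correction in the 2-norm, and costs $\mathcal O(\ell)$ flops.

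### 5.2. How quickly the bounds meet.

For fixed $x$ the intervals $[\underline\xi_\ell,\overline\xi_\ell]$ are nested, since $\mathcal A_{\ell+1}\subseteq\mathcal A_\ell$. We now bound their width.

**Theorem 5.2.** *Under the assumptions of this section, let $x\in\mathcal R(V_k)$, $\ell=k+d$, $s>0$ and $0<\vartheta<1$. Suppose that*

$$d\ge\frac\chi2\ln\frac2\vartheta,\qquad\text{where}\quad \chi\equiv\left(\frac{\sigma_1^2+\vartheta s^2\varepsilon^2}{\sigma^2+\vartheta s^2\varepsilon^2}\right)^{1/2}.$$

*Then in either norm, $\overline\xi_\ell>s$ implies $\underline\xi_\ell>s\sqrt{1-\vartheta}$. In particular, if $\sigma>0$ and $d\ge\frac{\sigma_1}{2\sigma}\ln\frac2\vartheta$, then*

$$\sqrt{1-\vartheta}\ \overline\xi_\ell\le\underline\xi_\ell\le\xi\le\overline\xi_\ell. \tag{5.6}$$

*Proof.* Write $B\equiv B(\rho_\ell)$ and suppose that $\overline\xi_\ell>s$. By Theorem 4.1 we can fix $t\in\mathcal T^\circ$ with $\kappa=\gamma\|r\|^2-s^2>0$ and $\gamma\overline\phi(t,\kappa)>s^2$. Put $\kappa'\equiv\kappa+\vartheta s^2$. This is the shift in (4.2) at the level $s\sqrt{1-\vartheta}$.

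We first bound the effect of changing the shift. We have

$$\overline\phi(t,\kappa)=\max_{z\ne0}\frac{(g^Tz)^2}{\|Bz\|^2+\kappa z^T\tilde D^{-1}z}.$$

Scale a maximizer so that $\gamma(g^Tz)^2=1$, and put $a\equiv\|Bz\|^2$ and $c\equiv z^T\tilde D^{-1}z$. Then $a+\kappa c<s^{-2}$. Since $g$ is $B^T$ times a vector of norm $\|r\|$, the Cauchy–Schwarz inequality gives $a\ge1/(\gamma\|r\|^2)=1/(\kappa+s^2)$. Hence

$$c<\frac1\kappa\left(\frac1{s^2}-\frac1{\kappa+s^2}\right)<\frac1{s^4}.$$

It follows that $a+\kappa'c<(1+\vartheta)/s^2$, and so

$$\gamma\,\overline\phi(t,\kappa')>s^2/(1+\vartheta). \tag{5.7}$$

Next we compare $\overline\phi$ and $\underline\phi$ at $\kappa'$. Let

$$H\equiv B^TB+\kappa'\tilde D^{-1},\qquad N\equiv\sigma^2I+\kappa'\tilde D^{-1},\qquad z_*\equiv H^{-1}g.$$

From (5.5) and $\kappa'\tilde D^{-1}\succeq\vartheta s^2\varepsilon^2I$ we obtain $N\preceq H\preceq\chi^2N$. Write $\|z\|_H^2\equiv z^THz$. The standard bound for preconditioned conjugate gradients [8] provides a vector $z_d$ in the span of $(N^{-1}H)^jN^{-1}g$, $0\le j<d$, with

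$$\|z_*-z_d\|_H\le2\left(\frac{\chi-1}{\chi+1}\right)^d\|z_*\|_H\le2e^{-2d/\chi}\|z_*\|_H\le\vartheta\|z_*\|_H.$$

Only the first $k$ entries of $\tilde y$ and the first $k+1$ entries of $g$ can be nonzero. For $k\le j\le\ell$, the matrix $N^{-1}$ preserves $\operatorname{span}\{e_1,\dots,e_j\}$, and $H$ maps this space into $\operatorname{span}\{e_1,\dots,e_{j+1}\}$. Thus $z_d\in\operatorname{span}\{e_1,\dots,e_\ell\}$, and it is admissible in the maximum (4.1) that defines $\underline\phi$. Since $\|z_*\|_H^2=\overline\phi(t,\kappa')$,

$$\underline\phi(t,\kappa')\ge2g^Tz_d-\|z_d\|_H^2=\|z_*\|_H^2-\|z_*-z_d\|_H^2\ge(1-\vartheta^2)\,\overline\phi(t,\kappa').$$

With (5.7) this gives $\gamma\underline\phi(t,\kappa')>(1-\vartheta)s^2$. Theorem 4.1 now yields $\underline\xi_\ell>s\sqrt{1-\vartheta}$.

If $\sigma>0$, then $\chi\le\sigma_1/\sigma$ for every $s$. Letting $s$ increase to $\overline\xi_\ell$ proves (5.6), the case $\overline\xi_\ell=0$ being trivial. □

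Taking $s=1$ shows that an iterate with $\xi\le\sqrt{1-\vartheta}$ passes LStest4 after at most $\lceil\frac\chi2\ln\frac2\vartheta\rceil$ further steps, unless LSQR terminates first.

## 6. An illustration.

The following example can be checked by hand. Since $n=1$, the two norms coincide. Let

$$A=\begin{bmatrix}3000\\12\end{bmatrix},\qquad b=\begin{bmatrix}3034\\4012\end{bmatrix},\qquad x=1,\qquad\varepsilon=15,\qquad\delta=25.$$

Both relative tolerances are about $0.005$. At $t=(0,\frac12,\frac12)$ we find $\gamma=1/1700$ and $M(t)=\operatorname{diag}(10^6/34,\,1)$, so $\xi\ge1$. With $u=e_2$ and $\zeta(t)=9/34$, formula (3.4) gives

$$E=[9,-12]^T,\qquad f=[-25,0]^T.$$

These have norms $15$ and $25$, and $x$ solves the perturbed problem exactly. Hence $\xi=1$ and $x$ is acceptable. The four earlier tests of Section 2 all reject it.

| Test | Quantity compared with 1 | Value |
|---|---|---|
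| LSQR criterion 1 | $\eta$ | $\approx100$ |
| LSQR criterion 2 | $\Vert A^Tr\Vert/(\varepsilon\Vert r\Vert)$ | $\approx2.50$ |
| LStest1 | $\psi$ | $\approx1.25$ |
| LStest2 | $\mu(\varepsilon/\delta)/\varepsilon$ | $\sqrt2$ |
| LStest3 | $\xi$ | $1$ |

In particular, the factor $\sqrt2$ in (2.4) is attained.

## 7. Discussion and conclusions.

Theorem 3.3 answers the question of [1, §2] for overdetermined problems in both norms, and for square problems in the Frobenius norm. We make no such claim for square problems in the 2-norm, because there our proof of Lemma 3.2 needs a null vector of $A^T$.

The optimality of LStest4 is relative to the information listed after its definition. A rule that also uses a sketch of $A$, as in [4, 10], or the value of $\|A\|_F$, might stop sooner.

The lower bound $\sigma$ matters. If $\sigma=0$, then $\rho_\ell=0$ and the second problem in (5.2) is compatible. In the Frobenius norm, (4.4) then gives

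$$\frac1{\overline\xi_\ell}\le\frac1\eta+\frac{\varepsilon}{\sigma_{\min}(B_{\ell+1})}.$$

So while $\eta>2$ and $\sigma_{\min}(B_{\ell+1})>2\varepsilon$, the bidiagonalization alone cannot certify $x$, however small its true backward error may be.

Finally, Section 5 assumes that $U$ and $V$ have orthonormal columns. The behavior of LStest4 under the loss of orthogonality that occurs in floating-point arithmetic remains to be analyzed.
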